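# Constraint satisfaction without a common safe input for slowly time varying linear systems with row-wise uncertainty

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This manuscript examines the terminal condition in the adaptive model predictive control (MPC) scheme of Tanaskovic, Fagiano and Gligorovski [1]. That condition requires one steady state input that is safe for every plant in the prior set. We ask which outputs really need such an input.

We keep the model of [1]: the plant is stable, disturbance and noise are bounded by $\epsilon_d$ and $\epsilon_v$, and the parameters of each output drift in a polytope of their own. For interval constraints, in the limit of slow drift, we give a necessary and sufficient condition. It requires robustness over the whole prior set only for outputs whose interval is shorter than $4\epsilon_d+2\epsilon_v$. Whenever it holds, a relay type algorithm enforces the constraints without identifying the plant.

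We also find the slow drift limit of the optimal worst-case tracking error, for a constant reference and equal noise bounds. Finally, we show that the constant $1/\mathrm e$ in the margin of the algorithm is optimal in the worst case over plant classes.

## 2 Problem Statement

The plant has $n_u$ inputs and $n_y$ outputs, and is described by
$$
\varphi(t+1)=F\varphi(t)+Gu(t),\quad z(t)=H(t)\varphi(t),\quad y(t)=z(t)+d(t),\quad \tilde y(t)=y(t)+v(t).
$$
Here $\varphi\in\mathbb R^m$ is the regressor, $y$ the output and $\tilde y$ its measurement. The matrices $F$ and $G$ are known, and $F$ is Schur stable. The rows $H_j^T(t)$ of $H(t)$ are unknown. We put $P=(I-F)^{-1}G$ and let the plant start at rest, $\varphi(0)=Pu(-1)$.

**Assumption 1** (Disturbance and noise). For all $j$ and $t$, $|d_j(t)|\le\epsilon_{d_j}$ and $|v_j(t)|\le\epsilon_{v_j}$. We write $\epsilon_j=\epsilon_{d_j}+\epsilon_{v_j}$.

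**Assumption 2** (Drift). For all $j$ and $t$, $H_j(t)-H_j(t-1)\in\rho\mathcal D_j$, where $\rho>0$ and $\mathcal D_j$ is a polytope with the origin in its interior.

**Assumption 3** (Prior set). For all $t$, $H(t)\in\Omega=\{H: H_j\in\Omega_j,\ j=1,\dots,n_y\}$, where each $\Omega_j$ is a polytope.

Polytopes are nonempty and bounded throughout. The constraints are
$$
u(t)\in\mathcal U,\qquad \Delta u(t)=u(t)-u(t-1)\in\mathcal V,\qquad C_yy(t)\le g_y ,
$$
where $\mathcal U$ is a polytope containing $u(-1)$ and $\mathcal V$ is a neighborhood of the origin. With $\bar d_l=\sum_j|(C_y)_{lj}|\epsilon_{d_j}$, the output constraints hold for all disturbances exactly when $z(t)$ lies in
$$
\mathcal Z=\{z: C_yz+\bar d\le g_y\}.
$$

A *realization* is a choice of $H,d,v$ that satisfies Assumptions 1–3. A *controller* is a deterministic rule that computes $u(t)$ from $\tilde y(0),\dots,\tilde y(t)$ and always meets the input constraints. It may depend on all the problem data, including $\rho$.

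The output constraints are called **sustainable** if, for every $\eta>0$, there are a rate $\rho>0$ and a controller such that, in every realization, $C_yy(t)\le g_y+\eta\mathbf 1$ for all large $t$. Our goal is to decide when this is the case.

**Remark 2.1.** The model is that of [1]. We have added the scale $\rho$, the start at rest, and the requirement that the origin be interior to $\mathcal D_j$ and $\mathcal V$. Sustainability allows finitely many unsafe experiments, which makes the impossibility results below stronger. Hard constraints from $t=0$ onward are treated in Theorem 4.1.

**Remark 2.2.** In [1], every prediction ends at a steady state, where the constraints are imposed for all of $\Omega$. For any horizon and any drift rate, feasibility therefore requires
$$
\exists u\in\mathcal U\ \ \forall H\in\Omega:\quad HPu\in\mathcal Z. \tag{1}
$$
A frozen and known plant needs only
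$$
\forall H\in\Omega\ \ \exists u\in\mathcal U:\quad HPu\in\mathcal Z. \tag{2}
$$
Other robust adaptive MPC schemes, such as [2], also rely on terminal ingredients shared by all plants. Köhler [3] admits arbitrarily large uncertainty for stable plants, with soft constraints and a bound on their cumulative violation. Ho [4] finds an exact minimax value for a scalar adaptive control problem. We know of no earlier exact criterion for the problem above.

## 3 Control algorithm

The controller maintains a box of acceptable outputs. If the current measurement does not confirm that an output is on the correct side of a face of this box, the input is moved toward one for which the prior set guarantees it.

### 3.1 Windows and flags

The design consists of a polytope $\mathcal Z_0\subset\mathbb R^{n_y}$, a set $\mathcal B$ of *blind* outputs whose measurements are ignored, and thresholds $\theta_j\ge0$. Unless stated otherwise, $\theta_j=\epsilon_j$. The controller state is $x=(u,\ell,r)$, and the box $[\ell,r]$ is its *window*. The state ranges over
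$$
\mathcal X=\{(u,\ell,r):\ u\in\mathcal U,\ \ \ell\le r,\ \ [\ell,r]\subseteq\mathcal Z_0,\ \ r_j-\ell_j\ge2\theta_j\ \text{ for } j\notin\mathcal B\}.
$$
This set is a polytope, because inclusion of a box in a half-space is one linear inequality in $(\ell,r)$.

Each output has two *sides*, $(j,+)$ and $(j,-)$, with steady state excesses
$$
f_{j,+}(h,x)=h^TPu-r_j,\qquad f_{j,-}(h,x)=\ell_j-h^TPu .
$$
Both sides of a blind output are always *flagged*. For $j\notin\mathcal B$, at time $t$:

- $(j,+)$ is flagged if $\tilde y_j(t)>r_j(t-1)-\theta_j$;
- $(j,-)$ is flagged if $\tilde y_j(t)<\ell_j(t-1)+\theta_j$.

The lower bound on the width of the window makes these two events mutually exclusive.

### 3.2 Target problem

For a set $\mathcal A$ of sides, the set of *targets* is
$$
\mathcal T(\mathcal A)=\{x\in\mathcal X:\ f_{j,\sigma}(h,x)\le0\ \text{ for all }(j,\sigma)\in\mathcal A,\ h\in\Omega_j\}.
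$$
By linear programming duality, as in [1], a target is found by solving one linear program (LP).

**Algorithm 1.** Fix $\alpha\in(0,1)$ with $\alpha(\mathcal U-\mathcal U)\subseteq\mathcal V$, and an initial window with $x(-1)\in\mathcal X$. For $t=0,1,\dots$:

1. Read $\tilde y(t)$ and form the set $\mathcal A(t)$ of flagged sides.
2. Select any $\hat x(t)\in\mathcal T(\mathcal A(t))$.
3. Set $x(t)=(1-\alpha)x(t-1)+\alpha\hat x(t)$ and apply $u(t)$.

The design has to satisfy the following.

**Condition W.** For every $H\in\Omega$ there is $(u,\ell,r)\in\mathcal X$ such that $H_j^TPu\in[\ell_j,r_j]$ for $j\notin\mathcal B$, and $h^TPu\in[\ell_j,r_j]$ for $j\in\mathcal B$ and all $h\in\Omega_j$.

**Remark 3.1.** Choosing an action that is robust only in the direction of the current error goes back to Blackwell [5]. Blanchini et al. [6] use a related min-max argument to tune static plants whose Jacobian lies in a robustly full rank polytope, also under constraints. Here the plant is dynamic and drifts, the measurements are noisy, and no rank condition is imposed.

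## 4 Properties of the proposed control algorithm

The bounds involve the finite constants
$$
\delta_j^\pm=\max_{\Delta\in\mathcal D_j,\,u\in\mathcal U}\pm\Delta^TPu,\qquad
\tau_j=\max_{h\in\Omega_j}\sum_{i\ge1}\max_{w\in\mathcal U-\mathcal U}|h^TF^iPw|,
$$
together with $\gamma_j$, the maximum of $|f_{j,\pm}|$ on $\Omega_j\times\mathcal X$, and $\kappa_j=\gamma_j+2\tau_j$. Three lemmas precede the main results.

**Lemma 4.1.** *For any thresholds $\theta_j\ge0$, Condition W holds if and only if $\mathcal T(\mathcal A)\ne\emptyset$ for each of the $2^{n_y-|\mathcal B|}$ sets $\mathcal A$ made of both sides of every blind output and one side of every other output.*

*Proof.* In the Appendix. □

This lemma adapts known arguments for interval equations [7] and constraint-wise uncertainty [8]. It is where the product structure of $\Omega$ is needed.

**Lemma 4.2.** *Let Assumptions 1–3 and Condition W hold, with any $\theta_j\ge0$, and apply Algorithm 1. If $(j,+)$ is unflagged at time $t-k$ and flagged at $t-k+1,\dots,t$, where $k\ge0$, then*
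$$
z_j(t)-r_j(t-1)\le(1-\alpha)^k\big(\epsilon_j-\theta_j+k\rho\delta_j^+\big)+\alpha\kappa_j. \tag{3}
$$
*If it is flagged at all times $0,\dots,t$, then (3) holds with $k=t$ and with $z_j(0)-r_j(-1)$ in place of $\epsilon_j-\theta_j$. The symmetric statements hold for $(j,-)$.*

*Proof.* In the Appendix. □

The term $k\rho\delta_j^+$ corresponds to the linear growth, in [1], of the slab of a measurement of age $k$. The algorithm multiplies it by a factor that decays geometrically.

**Lemma 4.3.** *Let Assumptions 1–3 hold. Suppose that some controller ensures $C_yy(t)\le g'$ for all large $t$ in every realization, and put $\mathcal Z'=\{z:C_yz+\bar d\le g'\}$. Let $\mathcal B$ be a possibly empty set of outputs $j$ for which the $j$th coordinate projection of $\mathcal Z'$ lies in an interval of length $2\epsilon_j$. Then for every $H\in\Omega$ there is $u\in\mathcal U$ such that $H'Pu\in\mathcal Z'$ for all $H'\in\Omega$ whose rows outside $\mathcal B$ equal those of $H$.*

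*Proof.* In the Appendix. □

The first theorem gives the guarantees of the algorithm.

**Theorem 4.1.** *Let Assumptions 1–3 and Condition W hold, with $\theta_j=\epsilon_j$, and put*
$$
\mu_j^\pm=\frac{\rho\,\delta_j^\pm}{\mathrm e\,\alpha}+\alpha\kappa_j .
$$
*Then Algorithm 1 is feasible at every step and meets the input constraints. If $z(0)$ lies in the initial window, then*
$$
z(t)\in\mathcal Z_0+[-\mu^-,\mu^+]\qquad\text{for all }t\ge0. \tag{4}
$$
*In that case the output constraints hold at all times, provided that the set in (4) is contained in $\mathcal Z$. For arbitrary $z(0)$, (4) holds up to an error of order $(1-\alpha)^t$.*

*Proof.* In the Appendix. □

The second theorem answers the question of Section 1.

**Theorem 4.2.** *Let Assumptions 1–3 hold.*

*(i) Let the output constraints be $a_j\le y_j\le b_j$, where infinite limits are allowed. Put $\mathcal Z_j=[a_j+\epsilon_{d_j},\,b_j-\epsilon_{d_j}]$ and*
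$$
\mathcal B=\{j:\ b_j-a_j<4\epsilon_{d_j}+2\epsilon_{v_j}\}.
$$
*The constraints are sustainable if and only if, for every $H\in\Omega$, there is $u\in\mathcal U$ with*
$$
H_j^TPu\in\mathcal Z_j\quad(j\notin\mathcal B),\qquad\quad h^TPu\in\mathcal Z_j\quad(j\in\mathcal B,\ h\in\Omega_j). \tag{5}
$$
*When they are, Algorithm 1 sustains them.*

*(ii) For general $C_y$, condition (2) is necessary for sustainability. Condition W, for some $\mathcal Z_0\subseteq\mathcal Z$ and some $\mathcal B$, is sufficient. If $\mathcal Z$ is a union of translates of the box $\prod_j[-\epsilon_j,\epsilon_j]$, then (2) is necessary and sufficient.*

*Proof.* In the Appendix. □

Condition (5) reduces to (1) when all intervals are short, and to (2) when none is. It depends on the plant only through its static gains, and by Lemma 4.1 it can be checked with $2^{n_y-|\mathcal B|}$ LPs.

We turn to the tracking of a constant reference $y_{\rm des}$, under input constraints only. Define
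$$
J(\rho)=\inf_{\text{controllers}}\ \sup_{\text{realizations}}\ \limsup_{t\to\infty}\|y(t)-y_{\rm des}\|_\infty .
$$
The best steady state errors for a known plant and for a single robust input are
$$
V_{\rm k}=\max_{H\in\Omega}\min_{u\in\mathcal U}\|HPu-y_{\rm des}\|_\infty\ \le\ V_{\rm r}=\min_{u\in\mathcal U}\max_{H\in\Omega}\|HPu-y_{\rm des}\|_\infty .
$$

**Theorem 4.3.** *Let Assumptions 1–3 hold with the same bounds $\epsilon_d,\epsilon_v$ on all outputs. Put $\epsilon=\epsilon_d+\epsilon_v$ and*
$$
J_0=\epsilon_d+\operatorname{median}\{V_{\rm k},\ \epsilon,\ V_{\rm r}\}.
$$
*Then $J(\rho)\ge J_0$ for every $\rho>0$. As $\rho\to0$ with the other data fixed, $J(\rho)=J_0+O(\rho)$ if $V_{\rm k}\ne\epsilon$, and $J(\rho)=J_0+O(\sqrt\rho)$ if $V_{\rm k}=\epsilon$.*

*Proof.* In the Appendix. □

The last theorem shows that neither the constant $1/\mathrm e$ nor the square root can be improved in general. For comparison, Theorem 4.1 with $\rho=\alpha$ shows that, for every $c>1/\mathrm e$ and all small $\alpha$, Algorithm 1 eventually keeps $z(t)$ in $\mathcal Z_0+c[-\delta^-,\delta^+]$, whenever the $\delta_j^\pm$ are positive.

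**Theorem 4.4.**

*(i) For every $c\in(0,1/\mathrm e)$ there is a plant class satisfying Condition W, with $\mathcal B=\emptyset$ and $\mathcal Z_0$ a box, that has the following property. If $\rho=\alpha$ is small enough and the input increments are restricted to $\alpha(\mathcal U-\mathcal U)$, then no controller keeps $z(t)\in\mathcal Z_0+c[-\delta^-,\delta^+]$ for all large $t$ in every realization.*

*(ii) There is a plant class with two outputs and $V_{\rm k}=\epsilon$ for which $J(\rho)\ge J_0+\sqrt\rho/4$ for all small $\rho$.*

*Proof.* In the Appendix. □

**Remark 4.1.** Theorem 4.1 supplies a replacement for the terminal condition of [1]. Suppose that the set in (4) lies in $\mathcal Z$. Keep the terminal steady state constraint, but propagate the feasible parameter set to the end of the horizon instead of resetting it to $\Omega$. Require the terminal outputs of all plants in the propagated set to lie in one window allowed by $\mathcal X$. The problem is still a quadratic program.

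Whenever it is infeasible, continue with the last feasible plan and then run Algorithm 1 from the terminal window of that plan. At the handover the plant is at rest and $z$ lies in the window. Hence feasibility at $t=0$ implies that all constraints hold forever. This backup logic is that of predictive safety filters [9].

**Remark 4.2.** Both the drift and the independence of the rows matter.

Take $z(t)=hu(t-1)$, with $h\in[1,2]$, $u\in[0,\bar u]$, $\bar u\ge1$ and $y_{\rm des}=1$. If $h$ is constant, one measurement at $u=\bar u$ allows a tracking error of at most $\epsilon_d+\epsilon/\bar u$. For any $\rho>0$, the worst-case error is at least $\epsilon_d+\min\{\epsilon,1/3\}$, however large $\bar u$ is.

Next take the coupled outputs $z_1=u-\vartheta$ and $z_2=\vartheta-u$, with $|u|,|\vartheta|\le\epsilon/2$ and constraints $z_1,z_2\le0$. Every frozen plant is feasible and no interval is short. However, the measurements can be identically zero, so these constraints are not sustainable.

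**Remark 4.3.** Two questions remain open. For general $C_y$, Theorem 4.2 leaves a gap between (2) and Condition W. Also, the examples in Theorem 4.4(i) have many outputs and asymmetric sets $\mathcal D_j$. We do not determine the best constant for a fixed number of outputs or for symmetric drift.

## 5 Example

Consider the three tanks of [1], with the valves idealized as linear resistances. The inputs are the inflows $q_1,q_2\in[0,9]$. Let $y_1$ be the level difference between the outer tanks and $y_2$ the level of the last tank. Take any model class as in Section 2 whose static gains are
$$
z_1=R_aq_1,\qquad z_2=R_b(q_1+q_2),\qquad R_a\in[1,3],\quad R_b\in[1,2].
$$
Let $\epsilon_d=\epsilon_v=0.1$, and require $y_1\in[1.5,2.5]$ and $y_2\in[5.5,6.5]$.

No $q_1$ places both $q_1$ and $3q_1$ in $[1.6,2.4]$. Thus (1) fails, and the scheme of [1] is infeasible for every horizon.

Algorithm 1 applies with the fixed window $[1.8,2.2]\times[5.8,6.2]$ and the following targets $(q_1,q_2)$.

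| | $\tilde y_2>6$ | $\tilde y_2\le6$ |
|---|---|---|
| $\tilde y_1>2$ | $(0.7,\ 2.4)$ | $(0.7,\ 5.1)$ |
| $\tilde y_1\le2$ | $(1.8,\ 1.3)$ | $(1.8,\ 4.0)$ |

From a start at rest inside the window, the constraints hold at all times if all $\mu_j^\pm\le0.2$. This is the case for $\alpha=\sqrt\rho$ and small $\rho$. By Theorem 4.2, the constraints remain sustainable if the interval for $y_2$ is reduced to $[5.7,6.3]$. They are not sustainable for any shorter interval centered at 6.

## Appendix

*Proof of Lemma 4.1.* Let $\mathcal X_{\mathcal B}$ be the set of targets for the sides of the blind outputs alone. Each of the two conditions implies that it is nonempty. If all outputs are blind, there is nothing more to prove.

Assume Condition W, and fix a side $\sigma_j$ for every $j\notin\mathcal B$. Let $\mathcal K$ be the convex hull of the linear functions $f_{j,\sigma_j}(h,\cdot)$ with $j\notin\mathcal B$ and $h\in\Omega_j$. Since $\Omega_j$ is convex and $f_{j,\sigma_j}$ is affine in $h$, every element of $\mathcal K$ has the form $\sum_j\lambda_jf_{j,\sigma_j}(h_j,\cdot)$, with $\lambda_j\ge0$ and $h_j\in\Omega_j$.

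Each output occurs once in this sum, so the $h_j$ are rows of a single matrix in $\Omega$. By Condition W, the sum is nonpositive somewhere on $\mathcal X_{\mathcal B}$. The minimax theorem then gives a point of $\mathcal X_{\mathcal B}$ at which all elements of $\mathcal K$ are nonpositive. This point is a target.

Conversely, suppose that Condition W fails for some $H$. By the minimax theorem there are $\lambda_j^\pm\ge0$ with
$$
\sum_{j\notin\mathcal B}\big(\lambda_j^+f_{j,+}(H_j,x)+\lambda_j^-f_{j,-}(H_j,x)\big)>0\qquad\text{for all }x\in\mathcal X_{\mathcal B}.
$$
Since $f_{j,+}+f_{j,-}=\ell_j-r_j\le0$, the inequality persists when $\min\{\lambda_j^+,\lambda_j^-\}$ is subtracted from both weights. At most one side of each output then remains in the sum. A set $\mathcal A$ of the stated form containing these sides has no target. ∎

*Proof of Lemma 4.2.* By induction, the algorithm is well defined and $x(t)\in\mathcal X$. Indeed, at most one side of each output outside $\mathcal B$ is flagged, Lemma 4.1 supplies a target, and $\mathcal X$ is convex. Moreover, $\Delta u(t)\in\alpha(\mathcal U-\mathcal U)$.

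Put $\xi(t)=\varphi(t)-Pu(t-1)$. Then $\xi(0)=0$ and $\xi(t+1)=F\xi(t)-FP\Delta u(t)$, so that
$$
|h^T\xi(t)|\le\alpha\tau_j\qquad(h\in\Omega_j). \tag{6}
$$
Let $t'=t-k$. The side is unflagged at $t'$, hence
$$
z_j(t')-r_j(t'-1)\le\epsilon_j-\theta_j. \tag{7}
$$
This settles the case $k=0$.

For $k\ge1$, consider the linear function $f=f_{j,+}(H_j(t),\cdot)$, built from the row at the final time. We have
$$
x(t-1)=(1-\alpha)^kx(t'-1)+\sum_{i=t'}^{t-1}\alpha(1-\alpha)^{t-1-i}\hat x(i).
$$
For $i>t'$ the side is flagged, so $f(\hat x(i))\le0$. Also $f(\hat x(t'))\le\gamma_j$. Assumption 2, (6) and (7) give
$$
f(x(t'-1))\le f_{j,+}\big(H_j(t'),x(t'-1)\big)+k\rho\delta_j^+\le\epsilon_j-\theta_j+\alpha\tau_j+k\rho\delta_j^+ .
$$
Finally, $z_j(t)-r_j(t-1)\le f(x(t-1))+\alpha\tau_j$ by (6). These bounds add up to (3).

If the side has always been flagged, use the same expansion with $t'=0$. All targets then have $f\le0$, and $f(x(-1))\le z_j(0)-r_j(-1)+t\rho\delta_j^+$. The lower side is treated symmetrically. ∎

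*Proof of Lemma 4.3.* We begin with an observation that is also used for Theorem 4.4. Suppose that a controller meets a pointwise requirement for all large $t$ in every realization. Call a finite initial part of a realization *final* if every continuation meets the requirement at all later times.

A final history exists. Otherwise we could append violating continuations one after another and obtain a realization with infinitely many violations. Every extension of a final history is final. Since $\Omega$ is convex and $0$ is interior to each $\mathcal D_j$, there is a number $T$ such that the plant can move linearly between any two points of $\Omega$ in $T$ steps. Hence there is a final history that ends at any prescribed point of $\Omega$.

If the requirement is $C_yy\le g'$, then $z(t)\in\mathcal Z'$ after a final history, because $d(t)$ can be chosen freely once $z(t)$ is fixed.

Now take a final history that ends at time $t_*$ with $H(t_*)=H$. For $t>t_*$, feed the controller the following readings:

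- for $j\notin\mathcal B$, the value $H_j^T\varphi(t)$;
- for $j\in\mathcal B$, the midpoint of the interval in the statement.

This determines one sequence $u(t),\varphi(t)$.

Let $H'$ be as in the statement, and let the plant move linearly to $H'$ in $T$ steps and stay there. If the readings are consistent with this plant before time $t$, then $z(t)\in\mathcal Z'$. Each reading at time $t$ is then within $\epsilon_j$ of $z_j(t)$, so it is consistent as well. By induction, $H'\varphi(t)\in\mathcal Z'$ for all $t\ge t_*+T$ and all such $H'$.

The sequence $(\varphi(t),u(t))$ is bounded. Any limit point $(\bar\varphi,u)$ of its averages satisfies $u\in\mathcal U$ and $\bar\varphi=F\bar\varphi+Gu$, that is, $\bar\varphi=Pu$. Since $\mathcal Z'$ is closed and convex, $H'Pu\in\mathcal Z'$ for all such $H'$. ∎

*Proof of Theorem 4.1.* Feasibility and the input constraints were established in the proof of Lemma 4.2. The remaining claims follow from that lemma, the inclusion $[\ell,r]\subseteq\mathcal Z_0$, and
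$$
k(1-\alpha)^k\le k\,\mathrm e^{-\alpha k}\le\frac1{\mathrm e\alpha}.\qquad ∎
$$

*Proof of Theorem 4.2.* Suppose that Condition W holds with $\mathcal Z_0\subseteq\mathcal Z$. The gain $\alpha=\sqrt\rho$ is admissible for small $\rho$, and then $\mu^\pm\to0$ as $\rho\to0$. By Theorem 4.1 the constraints are sustainable.

Let $\mathcal Z_0$ be the intersection of $\mathcal Z$ with a sufficiently large cube. In case (i), $\mathcal Z_j$ has length at least $2\epsilon_j$ for $j\notin\mathcal B$. Hence (5) gives Condition W, with $\mathcal Z_0$ itself as the window. In the last case of (ii), condition (2) gives Condition W with $\mathcal B=\emptyset$. The window there is a translate of the noise box that contains $HPu$ and lies in $\mathcal Z$.

For necessity, apply Lemma 4.3 with $g'=g_y+\eta\mathbf 1$. In case (i), the set $\mathcal B$ of the theorem satisfies its hypothesis for all small $\eta$. In case (ii), take $\mathcal B=\emptyset$. Letting $\eta\to0$ and using the compactness of $\mathcal U$ yields (5) and (2), respectively. ∎

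*Proof of Theorem 4.3.* Suppose that $J(\rho)<\epsilon_d+c$. Then Lemma 4.3 applies with $\mathcal Z'=\{z:\|z-y_{\rm des}\|_\infty\le c\}$. Taking $\mathcal B=\emptyset$ gives $c\ge V_{\rm k}$. If $c\le\epsilon$, we may put all outputs in $\mathcal B$, which gives $c\ge V_{\rm r}$. Therefore $c\ge\max\{V_{\rm k},\min\{\epsilon,V_{\rm r}\}\}$, which is the median. This proves $J(\rho)\ge J_0$.

If $V_{\rm r}\le\epsilon$, an eventually constant input attains $J_0$. In the other cases, let $\mathcal Z_0$ be the cube with center $y_{\rm des}$ and half-width $V_{\rm k}$, and take $\mathcal B=\emptyset$ and $\theta_j=V_{\rm k}$. Condition W holds. The only window is $\mathcal Z_0$, so we regard the excesses as functions of $u$ and denote the targets by $\hat u(t)$. Let $\delta,\tau,\gamma>0$ be upper bounds for all $\delta_j^\pm,\tau_j,\gamma_j$.

*Case $V_{\rm k}=\epsilon$.* Use Theorem 4.1 with $\alpha=\sqrt\rho$.

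*Case $V_{\rm k}<\epsilon$.* Put $w=\epsilon-V_{\rm k}$ and $\alpha=\rho\delta/w$. The first term on the right of (3) is at most $w(1-\alpha)^k(1+k\alpha)\le w$. Thus $J(\rho)\le\epsilon_d+\epsilon+O(\rho)$.

*Case $V_{\rm k}>\epsilon$.* Put $w=V_{\rm k}-\epsilon$. When a side is unflagged, the output $z_j$ is at least $w$ inside it. We modify step 3 so that old inputs are forgotten in finite time.

Fix $\Gamma\ge1$ with $2\gamma\mathrm e^{-\Gamma}\le w/4$. Let $K=1+\lceil\Gamma/\alpha\rceil$ and $I_i=\{iK,\dots,(i+1)K-1\}$. Run copies of the filter,
$$
u^i(t)=(1-\alpha)u^i(t-1)+\alpha\hat u(t),
$$
started from $u^0(-1)=u(-1)$ and from $u^i(iK)=\hat u(iK)$ for $i\ge1$. Call copy $i$ *mature* from time $(i+1)K-1$ on. Two mature copies differ by an element of $\mathrm e^{-\Gamma}(\mathcal U-\mathcal U)$, so their excesses differ by at most $w/4$.

Set $i_n=0$ for $n\le n_y$. For $n>n_y$, consider the at most $n_y$ sides flagged at time $nK$, and the last time, if any, at which each was unflagged. Choose $i_n\in\{n-n_y-1,\dots,n-1\}$ so that $I_{i_n}$ contains none of these times. For $t\in I_n$, apply
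$$
u(t)=(1-\lambda)u^{i_{n-1}}(t)+\lambda u^{i_n}(t),\qquad\lambda=(t-nK)/K .
$$
Since $1/K\le\alpha$, all increments lie in $2\alpha(\mathcal U-\mathcal U)$. The input constraints therefore hold for small $\alpha$, and (6) holds with the bound $2\alpha\tau$.

Let $t$ be large and let a side, say $(j,+)$, be flagged at $t$. Let $t'$ be its last unflagged time, and put $f=f_{j,+}(H_j(t),\cdot)$. Let $t-1\in I_n$, let $n'\in\{n-1,n\}$, and put $i=i_{n'}$. We claim that $f(u^i(t-1))\le0$.

First, $t'\notin I_i$. If $t'<n'K$, this follows from the choice of $i_{n'}$, and otherwise from $i<n'$. If $t'<iK$, or if $t'$ does not exist, then $u^i(t-1)$ is a convex combination of targets with $f\le0$, and the claim follows.

Otherwise $t'\ge(i+1)K$, and hence $t-t'\le(n_y+2)K$. At time $t'-1$, copy $i$ and the copies that form $u(t'-1)$ are mature. Therefore
$$
f(u^i(t'))\le f(u(t'-1))+\frac w4+2\alpha\gamma\le-\frac{3w}4+2\alpha(\tau+\gamma)+(n_y+2)K\rho\delta .
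$$
Take $\alpha=C\rho$, so that $K\rho\le\Gamma/C+2\rho$. For a large constant $C$ and all small $\rho$, the right-hand side is negative. All later targets up to time $t-1$ have $f\le0$, which proves the claim.

The claim gives $f(u(t-1))\le0$, and so $z_j(t)-r_j\le2\alpha\tau=O(\rho)$. ∎

*Proof of Theorem 4.4.* Fix an integer $p\ge1$ and numbers $L,\nu>0$. Index the inputs by $s\in\{-1,1\}^p$, let $\mathcal U$ be the probability simplex, and let $\varphi(t)=u(t-1)$. There are $p$ outputs, with $\epsilon_{d_j}=\epsilon_{v_j}=L/2$ and
$$
\Omega_j=\{h:\ |h_s|\le2L,\ \ s_jh_s\le L\ \text{ for all }s\},\qquad\mathcal D_j=[-\nu,1]^{2^p}.
$$
Thus $\delta_j^+=1$ and $\delta_j^-=\nu$. Take $\mathcal Z_0=[-L,L]^p$. The vertex $s$ of $\mathcal U$ is a target for the sides $(j,s_j)$, so Condition W holds by Lemma 4.1.

Let $\chi_j$ be the indicator vector of $\{s:s_j=-1\}$, and put $\beta_j(t)=\chi_j^T\varphi(t)$. Let $0<\eta^\pm\le L/2$ and $\eta=\eta^++\eta^-$. Suppose that there is a history ending at $H(t_*)=0$ after which every continuation satisfies, for all $j$,
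$$
-L-\eta^-\le z_j(t)\le L+\eta^+,\qquad\beta_j(t)\ge\beta_j(t-1)-\alpha. \tag{8}
$$
We show that, for every integer $n\ge1$ with $n\alpha\le1$ and $pn\rho\le L$,
$$
pn\rho\,\Big[(1-n\alpha)^p-\frac{3p\eta}{L}\Big]\le\eta. \tag{9}
$$

With $T$ as in the proof of Lemma 4.3, set $t_0=t_*+T$ and $t_j=t_0+T+(j-1)n$ for $j=1,\dots,p+1$. After $t_*$, feed the controller the readings
$$
\tilde y_j(t)=-\eta^-\quad(t\le t_j),\qquad\tilde y_j(t)=\eta^+\quad(t>t_j).
$$
They are consistent with $H\equiv0$. They therefore determine one sequence $\varphi(t)$, and this sequence obeys the second part of (8).

Let row $j$ follow a path $h(t)$ that starts at zero and obeys Assumptions 2 and 3, while the other rows stay at zero. Call the path a *test* if, for as long as it is defined, $h(t)^T\varphi(t)\le L-\eta^-$ when $t\le t_j$ and $h(t)^T\varphi(t)\ge-L+\eta^+$ when $t>t_j$.

Every test obeys the first part of (8). Indeed, if the readings are consistent with it before time $t$, then (8) holds at $t$. Together with the definition of a test, this puts $h(t)^T\varphi(t)$ within $L$ of the reading at $t$, and induction applies. We use three tests.

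*First test.* Move row $j$ linearly to $-L(2\cdot\mathbf 1-\chi_j)\in\Omega_j$ by time $t_0$, and hold it until $t_j$. Its output is nonpositive, so this is a test. The lower bound in (8) gives
$$
\beta_j(t)\ge1-\eta/L\qquad(t_0\le t\le t_j). \tag{10}
$$

*Second test.* Let $\pi_j=\min_{t_0\le t\le t_j}\beta_1(t)$. Keep row $j$ at zero until $t_0$, move it linearly to
$$
h^*=(L-\eta^-)\mathbf 1+L(\pi_j\chi_j-\chi_1)
$$
by time $t_1$, and hold it there. The entries of $h^*$ lie in $[-\eta^-,2L]$, and those with $s_j=1$ are at most $L$. Hence $h^*\in\Omega_j$.

For $t_0\le t\le t_j$ we have $\pi_j\beta_j(t)\le\beta_1(t)$, so the output is at most $L-\eta^-$. It is always at least $-\eta^-\ge-L+\eta^+$. Thus the path is a test, and the upper bound in (8) gives
$$
\beta_1(t)\ge\pi_j\beta_j(t)-\eta/L\qquad(t_j<t\le t_{j+1}).
$$
On this interval $\beta_j(t)\ge1-\eta/L-n\alpha$, by (8) and (10). Hence $\pi_{j+1}\ge(1-n\alpha)\pi_j-2\eta/L$. Starting from $\pi_1\ge1-\eta/L$, we obtain
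$$
\beta_1(t_{p+1})\ge(1-n\alpha)^p-3p\eta/L. \tag{11}
$$

*Third test.* Move row 1 linearly to $(L-\eta^-)\mathbf 1$ by time $t_1$, and then add $\rho\chi_1$ at each step until $t_{p+1}$. The path stays in $\Omega_1$ because $pn\rho\le L$, and it is a test. At time $t_{p+1}$, the upper bound in (8) reads $pn\rho\,\beta_1(t_{p+1})\le\eta$. With (11), this proves (9).

*Part (i).* Let $\mathcal V=\{w:\|w\|_1\le2\alpha\}$. On the simplex this restricts the increments exactly to $\alpha(\mathcal U-\mathcal U)$, and it implies the second part of (8). If a controller as in the statement existed, a final history ending at $H=0$ would give (8) with $\eta^+=c$ and $\eta^-=c\nu$.

Take $n=\lfloor1/(p\alpha)\rfloor$. As $\rho=\alpha\to0$, the left-hand side of (9) tends to
$$
(1-1/p)^p-3pc(1+\nu)/L,
$$
while the right-hand side equals $c(1+\nu)$. Since $c<1/\mathrm e$, we can choose $\nu$ small, then $p$ large, and then $L$ large, so that this limit exceeds $c(1+\nu)$. Then (9) fails for all small $\alpha$.

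*Part (ii).* Take $p=L=\nu=1$ and $y_{\rm des}=0$. Append $u(t-2)$ to the regressor, with zero coefficients in the first row. Add a second output, with the same noise bounds and with the known row
$$
z_2(t)=1+\beta_1(t-1)-\beta_1(t).
$$
This is linear in the regressor, because the inputs sum to one. Its steady state value is 1, and the first output of each frozen plant can be placed in $[-1,1]$. Hence $V_{\rm k}=\epsilon=1$ and $J_0=\epsilon_d+1$.

Suppose that $J(\rho)<J_0+\alpha$, where $\alpha=\sqrt\rho/4$. After a final history in which the first row ends at zero, both outputs satisfy $|z_j|\le1+\alpha$. This gives (8) for $j=1$, with $\eta^\pm=\alpha$. Let the second output be read without noise. Its readings then depend only on the inputs, so the derivation of (9) is unchanged.

With $n=\lfloor1/(2\alpha)\rfloor$, the left-hand side of (9) is $(1+o(1))\sqrt\rho$ and the right-hand side is $\sqrt\rho/2$. This is impossible for small $\rho$. ∎

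## References

[1] M. Tanaskovic, L. Fagiano, and V. Gligorovski. Adaptive model predictive control for constrained, linear time varying systems. arXiv:1712.07548, 2017.

[2] M. Lorenzen, M. Cannon, and F. Allgöwer. Robust MPC with recursive model update. *Automatica*, 103, 2019.

[3] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[4] D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

[6] F. Blanchini, G. Fenu, G. Giordano, and F. A. Pellegrino. Model-free plant tuning. *IEEE Transactions on Automatic Control*, 62, 2017.

[7] J. Rohn. Strong solvability of interval linear programming problems. *Computing*, 26, 1981.

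[8] A. Ben-Tal and A. Nemirovski. Robust solutions of uncertain linear programs. *Operations Research Letters*, 25, 1999.

[9] K. P. Wabersich and M. N. Zeilinger. A predictive safety filter for learning-based control of constrained nonlinear dynamical systems. *Automatica*, 129, 2021.
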